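# Weighted k-Center in MapReduce with a Distance Oracle: For Small k, Factor 2 Takes Θ(k) Rounds and Factor 2.74 Takes O(1)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-center problem has a constant-round 2-approximation in MapReduce, and it has a sequential 2-approximation when the points carry weights. We show that these two guarantees cannot be combined. Suppose that distances are given by an oracle, the total memory is linear, each machine has memory $\Theta(k\sqrt n\log n)$, $k\le n^{1/9}$, and the optimal value is known. For weights in $[1,W]$ and $2\le\alpha<1+\sqrt2$, the number of rounds needed for an $\alpha$-approximation is $\min\{k,\log_{\alpha-1}W\}$, up to an additive constant. In particular, factor 2 requires $k-2$ rounds even if all weights are within one percent of each other.

In contrast, we give a constant-round $(1+\sqrt3+\epsilon)$-approximation for arbitrary weights, using memory $O(k^4n^\delta)$ for any fixed $\delta>0$. If only rounds of distance queries are counted and computation is free, the threshold is exactly $1+\sqrt2$: in the same range of $k$, this factor is attained with three rounds and subquadratically many queries.

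**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** MapReduce, Clustering, Weighted k-center, Lower bounds.

## 1. INTRODUCTION

Clustering replaces a large data set by a few representatives. In many applications some points must be represented more accurately than others, and the usual way to express this is to give each point a weight.

An instance of *weighted k-center*, also called priority k-center, is an integer $k$, a set $U$ of $n$ points with a metric $d$, and a weight $w(v)\in[1,W]$ for each point. A solution is a set $C\subseteq U$ of at most $k$ centers, and its cost is $\max_{v\in U}w(v)\,d(v,C)$. We write OPT for the minimum cost. Equal weights give the ordinary k-center problem.

Sequentially, weights come at no price. The ordinary problem has a 2-approximation, and no better factor is possible unless P = NP [8, 10]. Dyer and Frieze [6] obtained factor $\min\{3,1+W\}$ with weights, and Plesník [18] improved this to 2. His algorithm is the usual threshold greedy algorithm, except that it scans the points from heaviest to lightest. The problem has recently returned as a model of individually fair clustering [2, 12].

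**Weighted Data in MapReduce:** In the MapReduce model [13], no machine can hold the whole input, and the main cost is the number of rounds. For ordinary k-center, Ene, Im and Moseley [7] gave the first constant-round algorithm. Im and Moseley [11] then reached the optimal factor 2, in three rounds when OPT is known and in four otherwise. Later work includes a two-round 4-approximation based on coresets [16], other algorithms with factor 2 or $2+\epsilon$ [1, 9], and algorithms for doubling and Euclidean metrics [3, 5]. We know of no MapReduce result for the weighted problem. The coreset method does adapt to it and gives factor 4, as we note in Section 4.

The starting point of [11] is that choosing one center per round is too slow. Their remedy uses a special feature of the threshold greedy algorithm: it may add *any* point that is far from the current centers. It can therefore be run on a random sample first and on the few leftover points afterwards. This freedom is exactly what Plesník's algorithm gives up. Does the constant-round 2-approximation survive when weights prescribe the order? If not, how many rounds are needed, and what can be achieved in a constant number?

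**Results:** As in [11], distances are given by an oracle, and there are just enough machines to store the data. A point with its weight occupies one word. There are $m$ machines with $s$ words each, where $ms=O(n)$. A round first routes records to machines, possibly with copying, and then each machine computes. A machine may call the oracle only on points that it received in that round. Our MapReduce algorithms use polynomial local time, and w.h.p. means with probability $1-O(1/n)$.

For $W>1$ and $\alpha\ge2$, let
$$J=\lceil\log_{\alpha-1}W\rceil,\qquad\text{with } J=\infty \text{ if }\alpha=2 .$$
Our baseline either adds one center per round or applies the method of [11] to one weight class per round.

**THEOREM 1.** *For every $\alpha\ge2$, there is a MapReduce algorithm that, given OPT, returns an $\alpha$-approximate solution in $\min\{k,J\}+1$ rounds. It uses memory $O(k\sqrt n\log n)$ on each machine w.h.p.*

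Our main result is that this baseline is optimal for every factor below $1+\sqrt2$, up to four rounds. We prove it in a stronger model. A *query algorithm* knows all names and weights and has unlimited time and memory. In each round it submits a batch of pairs, chosen on the basis of earlier answers, and learns their distances. An $r$-round MapReduce algorithm yields an $r$-round query algorithm with at most $rms^2$ queries, since we can reveal all distances within each machine.

**THEOREM 2.** *Let $2\le\alpha<1+\sqrt2$, $W>1$ and $k\le n^{1/3}$, with $n$ sufficiently large. Suppose that a randomized query algorithm, given OPT, makes at most $n^2/(1000k^2\ln n)$ queries and returns an $\alpha$-approximate solution with probability at least $1/2$ on every $n$-point instance with weights in $[1,W]$. Then it uses at least $\min\{k-2,\,J-3\}$ rounds. The same bound holds for MapReduce algorithms with $ms^2\le n^2/(1000k^3\ln n)$.*

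The memory of Theorem 1 meets the last condition when $k\le n^{1/9}$. In this range, factor 2 takes between $k-2$ and $k+1$ rounds for every $W>1$, while for $W=1$ it takes three [11]. Theorem 2 needs no complexity assumption, but it does rely on the oracle. It says nothing about points given by coordinates, or about having enough machines to bring every pair of points together.

One might expect the dependence on $k$ and $W$ to persist until the factor 4 given by coresets. It disappears much earlier.

**THEOREM 3.** *For all fixed $\epsilon,\delta\in(0,1)$, there is a MapReduce algorithm that returns a $(1+\sqrt3+\epsilon)$-approximate solution w.h.p. in $O(1/(\epsilon\delta^3))$ rounds. It uses memory $O(k^4n^\delta)$ on each machine, allows arbitrary weights, and does not need to know OPT.*

Finally, the constant in Theorem 2 is the exact threshold for query algorithms.

**THEOREM 4.** *There is a 3-round query algorithm that, given OPT, makes $O(k^2n^{3/2}\log^2n)$ queries and returns a $(1+\sqrt2)$-approximate solution with probability at least $4/5$, for arbitrary weights.*

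The algorithm of Theorem 4 uses exhaustive search and is not a MapReduce algorithm. For MapReduce, we leave open where in $[1+\sqrt2,\,1+\sqrt3]$ the dependence on $k$ and $W$ ends. By Theorem 4, a larger lower bound would have to exploit communication or running time.

Our algorithms use the sample-and-prune technique of [11, 14, 15] as a subroutine. Grouping points by weight is also standard; see [2]. The lower bound is inspired by pointer chasing [17]. Superconstant MapReduce lower bounds for explicit problems face a circuit-complexity barrier [19]. Chung, Ho and Sun [4] avoided it for a specially designed function by using a random oracle, and the distance oracle plays that role here.

## 2. WEIGHTED K-CENTER KNOWING OPT

This section introduces notation and proves Theorem 1. Give each point the *radius* $\rho(v)=\mathrm{OPT}/w(v)$. A solution is $\alpha$-approximate exactly when every $v$ is within $\alpha\rho(v)$ of a center.

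Call $u$ and $v$ *adjacent* if $d(u,v)\le\rho(u)+\rho(v)$. Fix an optimal solution and the partition of $U$ into its clusters. Points of the same optimal cluster are adjacent, so a set of pairwise non-adjacent points has size at most $k$. This remains true if the radii are increased.

We use the following standard fact several times.

**LEMMA 5.** *Fix a family of $O(n^b)$ subsets of a set $P\subseteq U$, and sample each point of $P$ independently with probability $p$. With probability $1-O(n^{-3})$, every member of the family that misses the sample has at most $(b+3)\ln n/p$ points.*

*Proof.* A larger set misses the sample with probability at most $n^{-(b+3)}$. Take a union bound. ∎

**Algorithm:** Each machine stores a share of the points, and all machines maintain the same set $C$, initially empty.

If $k\le J$, we follow Plesník's algorithm. In each round, every machine broadcasts its heaviest point that is not adjacent to $C$. At the start of the next round, the heaviest of these proposals is added to $C$.

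If $J<k$, split the points into $J$ classes, from heaviest to lightest, so that the weights in a class differ by a factor of at most $\alpha-1$. In the first map step, sample each point with probability $n^{-1/2}$ and send the sample to all machines. To *scan* a set means to go through it in a fixed order, adding to $C$ each point that is not adjacent to $C$. In round $j\le J$, every machine scans the sampled points of class $j$. It then broadcasts its own points of class $j$ that are still not adjacent to $C$. All machines scan these leftovers at the start of round $j+1$.

**Analysis:** In both cases the centers are pairwise non-adjacent, so $|C|\le k$. After $\min\{k,J\}+1$ rounds, every $v$ is adjacent to a center $c$ with $\rho(c)\le(\alpha-1)\rho(v)$. Hence $d(v,c)\le\alpha\rho(v)$.

In the first case, each round has $m=O(\sqrt n)$ proposals. In the second case, the sample has $O(\sqrt n\log n)$ points w.h.p. The leftovers of a class miss the sample and are determined by a set of at most $k$ centers. By Lemma 5, every class has $O(k\sqrt n\log n)$ leftovers w.h.p. This proves Theorem 1.

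## 3. THE LOWER BOUND

This section proves Theorem 2. The instance is a chain of layers of increasing radius. A center in one layer covers all of the next layer except the points that share its hidden label. One special label is missing from the last layer, and the algorithm must find a point near the end that carries it. This label can be traced from the first layer, but only at one step per round.

**Construction:** Let $L=\min\{k-1,J-2\}$. We must show that $L-1$ rounds are needed, and we may assume $L\ge2$. Since $(\alpha-1)^{L+1}<W$, we can choose $\gamma$ with
$$\alpha-1<\gamma\le\sqrt2\qquad\text{and}\qquad\gamma^{L+1}\le W .$$
Let $N=\lfloor(n-k-2)/(2L)\rfloor$ and $M=\lfloor N/(3\ln n)\rfloor$. For large $n$ we have $N\ge n/(3k)$ and $M\ge N/(4\ln n)>k$. The *labels* are $1,\dots,M$ and a special label $*$.

We first define a graph $\Gamma$. For every label $x$ it has vertices $a_1(x),\dots,a_{L+1}(x)$ and $h_1(x),\dots,h_L(x)$. It also has a vertex $g$ and some leaves. For $1\le i\le L$, its edges are:

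- $a_i(x)$ to $h_i(x)$, of length $\gamma^i$;
- $h_i(x)$ to $a_{i+1}(y)$ whenever $x\ne y$, of length $\gamma^{i+1}$;
- $h_i(x)$ to $g$, of length $\gamma^{L+2}$;
- $g$ to each leaf, of length $\gamma^{L+1}$.

The instance has the following points.

| Points | Number | Radius $\rho$ |
|---|---|---|
| layer $A_1$ | $1$ | $\gamma$ |
| layer $A_i$, $2\le i\le L+1$ | $N$ each | $\gamma^i$ |
| layer $H_i$, $1\le i\le L$ | $N$ each | $\gamma^{L+2}$ |
| $g$ | $1$ | $\gamma^{L+2}$ |
| isolated points | $k-L-1$ | $\gamma^{L+2}$ |
| leaves | all remaining (at least one) | $\gamma^{L+1}$ |

Set $w(v)=\gamma^{L+2}/\rho(v)$, which lies in $[1,W]$. The points of $A_i$ and $H_i$ form *level* $i$.

Every point of a layer receives an independent uniform *base label* from $\{1,\dots,M\}$. In each layer other than $A_{L+1}$, one uniformly random point is *marked*, independently of everything else. A marked point has label $*$, and every other point has its base label. A point of $A_i$ with label $x$ is placed at $a_i(x)$, and a point of $H_i$ with label $x$ at $h_i(x)$.

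The distance between two distinct non-isolated points is the maximum of $\gamma$ and their distance in $\Gamma$. The maximum only affects points placed at the same vertex. Each isolated point is at a fixed distance from all others, larger than both $\alpha\gamma^{L+2}$ and the diameter of $\Gamma$. This defines a metric. The algorithm is told everything except the labels and marks.

Call the instance *full* if each of the labels $1,\dots,M$ occurs in each of $A_2,\dots,A_{L+1}$. This fails with probability at most $LMe^{-(N-1)/M}=o(1)$.

**Analysis:** We first show what a good solution must contain.

**LEMMA 6.** *A full instance has $\mathrm{OPT}=\gamma^{L+2}$, and every $\alpha$-approximate solution contains a marked point of level $L$.*

*Proof.* Take as centers the marked points of $H_1,\dots,H_L$, the point $g$, and the isolated points. These are $k$ centers. The center in $H_i$ is within $\gamma^i$ of the marked point of $A_i$, and within $\gamma^{i+1}$ of every unmarked point of $A_{i+1}$. The center $g$ is within distance $\rho(v)$ of every $v$ that is a leaf or lies in some $H_i$. So $\mathrm{OPT}\le\gamma^{L+2}$. A cheaper solution would need a center at each of the $M>k$ occupied vertices $a_{L+1}(y)$, because every edge at such a vertex has length $\gamma^{L+1}$. Hence equality holds.

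Say that a center *covers* $v$ if it is within $\alpha\rho(v)$ of $v$. An isolated point is covered only by itself. Since $\alpha<1+\gamma$, a leaf is covered only by $g$ or a leaf. So an $\alpha$-approximate solution has at most $L$ centers on levels $1,\dots,L+1$.

Consider a simple path from $a_j(y)$ of length at most $\alpha\gamma^j<\gamma^j+\gamma^{j+1}$. Its first edge has length $\gamma^j$, so the rest is shorter than $\gamma^{j+1}$. If the first edge leads to $h_j(y)$, the path cannot continue. Otherwise it leads to $h_{j-1}(x)$ with $x\ne y$. A second edge can then lead only to $a_{j-1}(x)$ or to some $a_j(y')$. There is no third edge, because the second and third together would have length at least $2\gamma^{j-1}\ge\gamma^{j+1}$. Thus a point of $A_j$ with label $y$ can be covered only from level $j$, or from level $j-1$ by a center whose label is not $y$.

Suppose that no center on level $L$ is marked. Then for every $j\le L$, the label of each center on level $j$ occurs in $A_{j+1}$. Level 1 must contain a center. If a level $j\ge2$ contains none, then level $j-1$ contains at least two, since a single center would miss the points of $A_j$ with its own label. So the $L+1$ levels contain at least $L+1$ centers, a contradiction. ∎

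Next we show that a query reveals information only about nearby levels.

**LEMMA 7.** *The distance between two points in the layers depends only on their layers and on whether their labels agree. If their levels differ by at least 2, it does not depend on the labels at all. Distances involving any other point do not depend on the labels.*

*Proof.* Every permutation of the labels is an automorphism of $\Gamma$ fixing $g$ and the leaves. This gives the first and last claims. It also shows that the length of the shortest route through $g$ does not depend on the labels.

A path avoiding $g$ moves between consecutive layers in the order $A_1,H_1,A_2,\dots$, and all edges across a given gap have the same length. Its length is therefore at least the total length of the gaps between its ends. If the levels differ by at least 2, there are at least two gaps from an $H_i$ to $A_{i+1}$. At each of them the label changes to any other label we choose. Since there are at least three labels, some path crosses every gap exactly once and ends at the required label. ∎

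*Proof of Theorem 2.* Suppose that an algorithm uses $r\le L-2$ rounds and $Q\le n^2/(1000k^2\ln n)$ queries. We fix its random bits and bound its success probability on the random instance. We may assume that it obeys these limits and outputs at most $k$ points, whatever answers it receives.

Let $U_t$ be the instance in which the marked points of levels $1,\dots,t$ have label $*$ and all other points keep their base labels. The true instance is $U_L$. In the *reference run*, the queries of round $t$ are answered according to $U_{t+1}$. The queries of round $t$ in this run are then determined by the base labels and the marks on levels at most $t$. The output does not depend on the marks on level $L$, so it contains a marked point of level $L$ with probability at most $k/N$.

The true run equals the reference run unless some reference query $\{u,v\}$, in some round $t$, has different answers in $U_{t+1}$ and $U_L$. In that case one of the two points, say $u$, is marked and has level at least $t+2$. By Lemma 7, $v$ has level at least $t+1$, and the two labels agree in exactly one of the instances. So one of the following holds:

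(a) $u$ and $v$ are both marked;

(b) $u$ and $v$ have the same base label.

The marks on levels at least $t+1$ are independent of the queries of round $t$. Hence (a) occurs for some query with probability at most $Q/N^2$.

For (b), call a point on level $j$ *exposed* if, in some round $t\le j-2$, it is queried together with a point of the same base label. Whether it is exposed is independent of the marks on level $j$. So (b) occurs with probability at most $1/N$ times the expected number of exposed points.

To bound this expectation, fix all marks and process the queries one at a time. By Lemma 7, the reference run can be simulated by learning only whether the two base labels in each query agree. Call a query a *match* if they do. Call a point *fresh* if it has so far taken part in fewer than $M/2$ queries, none of them a match. Condition on the history and on all other base labels. The base label of a fresh point is then uniform over more than $M/2$ values, so its next query is a match with probability at most $2/M$.

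An exposed point either takes part in at least $M/2$ queries or is fresh at its first match. There are at most $4Q/M$ points of the first kind, and in expectation at most $2Q\cdot2/M$ of the second. So (b) has probability at most $8Q/(MN)$.

By Lemma 6, the algorithm succeeds with probability at most
$$o(1)+\frac kN+\frac Q{N^2}+\frac{8Q}{MN}\;\le\;o(1)+\frac{288\,Qk^2\ln n}{n^2}\;<\;\frac12 .$$
This proves the bound for query algorithms. The MapReduce statement follows because at most $k$ rounds amount to at most $kms^2$ queries. ∎

## 4. CONSTANT ROUNDS FOR ARBITRARY WEIGHTS

This section proves Theorem 3. To break the chain of the previous section, we must decide about light points before knowing the centers of heavier ones. A light point with a much heavier neighbor can be discarded, provided that the neighbor is later covered well enough. We schedule the weights periodically so that this always happens.

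Fix $\gamma>1$, and let $u$ and $v$ be adjacent. We say that $u$ *serves* $v$ if $\rho(u)\le\gamma\rho(v)$, in which case $d(u,v)\le(1+\gamma)\rho(v)$. Otherwise we say that $v$ *anchors* $u$. So an anchor has a much smaller radius than the point that it anchors. Every point serves itself.

Given $Z\subseteq U$, choose a point of smallest radius in $K\cap Z$ for each optimal cluster $K$ that meets $Z$. Call these at most $k$ points the *tips* of $Z$. They are used only in the analysis.

**LEMMA 8.** *If $c\in Z$ is not anchored by a tip of $Z$, then $c$ serves all points of $Z$ in its optimal cluster.*

*Proof.* Let $t$ be the tip of that cluster, and let $v\in Z$ belong to it. The point $c$ is adjacent to both, and $\rho(c)\le\gamma\rho(t)\le\gamma\rho(v)$. ∎

**Algorithm:** We describe one run, which is given a guess $\lambda>0$ for OPT. Let $\gamma=\sqrt3$ and $\beta=\gamma^{1/q}$, for an integer $q=O(1/\epsilon)$ chosen below. Redefine $\rho(v)=\beta^{\ell(v)}$ as the smallest integer power of $\beta$ that is at least $\lambda/w(v)$. The *phase* of $v$ is $\phi(v)=\ell(v)\bmod 5q$. Set
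$$\tau=n^{\delta/5},\qquad\sigma=(k+3)\tau\ln n,\qquad\theta=\frac1{k\sigma\tau},\qquad\sigma_1=\frac{24\ln n}{\theta^2}.$$

Start with $C=\emptyset$ and with the set $Z=U$ of *pending* points. Process the phases $0,1,\dots,5q-1$ in order. While the set $P$ of pending points of the current phase is nonempty, perform the following iteration.

1. Sample $X\subseteq P$ at rate $p_1=\min\{1,\sigma_1/|P|\}$, and let $A=\emptyset$. Call $t\in Z$ *eligible* if it anchors more than $\theta p_1|P|$ points of $X$ that are not anchored by $A$. Add eligible points to $A$, one at a time, until none is left.
2. Remove from $Z$ the points of $P$ anchored by $A$. Let $P'$ be the rest of $P$.
3. Sample $Y\subseteq P'$ at rate $p_2=\min\{1,\sigma/|P|\}$. Go through $Y$, adding to $C$ each point that is not yet served by $C$.
4. Remove from $Z$ every point, of any phase, that is served by $C$.

The run aborts if $|C|>k$, or if it exceeds the memory or round bounds established below.

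**Analysis:** The first lemma holds for every guess and all random choices.

**LEMMA 9.** *If a run finishes, then $d(v,C)\le(1+\sqrt3)\rho(v)$ for every $v$.*

*Proof.* We use induction on the radius. The claim is immediate for a point removed in Step 4. Suppose that $v$ is removed in Step 2 because of an anchor $t$.

If $\rho(t)\le\rho(v)/3$, induction gives
$$d(v,C)\le\rho(v)+(2+\sqrt3)\rho(t)<(1+\sqrt3)\rho(v).$$

Otherwise $q<\ell(v)-\ell(t)<2q$. Since $t$ was pending during phase $\phi(v)$, we have $\phi(t)\ge\phi(v)$. It follows that
$$\ell(v)-\ell(t)=5q+\phi(v)-\phi(t),$$
and in particular $\phi(t)>3q$. We claim that $d(t,C)\le2\rho(t)$. There are two ways in which $t$ can be removed.

Suppose that $t$ is removed because a center $c$ serves it. That center was chosen between phases $\phi(v)$ and $\phi(t)$, so $\phi(v)\le\phi(c)\le\phi(t)$. No integer strictly between $\ell(t)$ and $\ell(v)$ has a residue modulo $5q$ in this range. Also $\ell(c)\le\ell(t)+q<\ell(v)$. Hence $\ell(c)\le\ell(t)$, and $d(t,c)\le2\rho(t)$.

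Suppose instead that $t$ is removed because of an anchor $t'$. Then $\phi(t')\ge\phi(t)$ and $\ell(t')<\ell(t)$, so
$$\ell(t)-\ell(t')\ge5q+\phi(t)-\phi(t')>\phi(t)>3q .$$
Thus $\rho(t')<\rho(t)/(3\sqrt3)$. By induction, $d(t,C)\le\rho(t)+(2+\sqrt3)\rho(t')<2\rho(t)$.

This proves the claim. Finally, $d(v,C)\le\rho(v)+3\rho(t)<(1+3/\sqrt3)\rho(v)=(1+\sqrt3)\rho(v)$. ∎

**LEMMA 10.** *If $\lambda\ge\mathrm{OPT}$, then with probability $1-O(n^{-\delta/5})$ a run finishes with $|C|\le k$, in $O(1/(\epsilon\delta^3))$ rounds and with memory $O(k^4n^\delta)$.*

*Proof.* Consider one iteration, with $Z$ as at its start. By Chernoff bounds, $|X|\le2p_1|P|$ and $|Y|\le2\sigma$ w.h.p. The first bound gives $|A|\le2/\theta$.

*Number of centers.* We claim that w.h.p. every $t\in Z$ anchors at most $2\theta|P|$ points of $P'$. If $p_1=1$, this follows from the stopping rule of Step 1. Otherwise, fix a point $t$ and a set $A$ of at most $2/\theta$ points. Suppose that $t$ anchors more than $2\theta|P|$ points of $P$ that $A$ does not anchor. The probability that at most $\theta\sigma_1$ of them lie in $X$ is at most $e^{-\theta\sigma_1/4}=n^{-6/\theta}$. A union bound over the $O(n^{2/\theta+1})$ pairs $(A,t)$ proves the claim.

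Apply the claim to the tips of $Z$. The expected number of points of $Y$ anchored by a tip is at most $k\cdot2\theta|P|\cdot p_2\le2/\tau$. So with probability $1-O(1/\tau)$ there is no such point. In that case, by Lemma 8, each new center serves all pending points of its optimal cluster. If this happens in every iteration, no optimal cluster receives two centers, and $|C|\le k$.

*Progress.* The points of $P'$ that remain after Step 4 miss $Y$ and are determined by at most $k$ new centers. If $p_2=1$ there are none. Otherwise, by Lemma 5, there are at most $(k+3)\ln n/p_2=|P|/\tau$ of them w.h.p. So each phase has $O(1/\delta)$ iterations.

*Implementation.* Samples are sent to one leader. Counts and broadcasts use trees of fan-out $n^{\delta/10}$ and take $O(1/\delta)$ rounds. Steps 2–4 need a constant number of these operations.

For Step 1, broadcast $X$ and repeat the following. Each machine tests its own points for eligibility. If $E$ is the set of eligible points, sample it at rate $\min\{1,(2/\theta+3)\tau\ln n/|E|\}$. The leader goes through the sample, adds to $A$ each point that is still eligible, and broadcasts $A$. A point that loses eligibility never regains it, so no sampled point is eligible afterwards. The new eligible set is determined by $A$. By Lemma 5, it has at most $|E|/\tau$ points w.h.p. Hence $O(1/\delta)$ repetitions suffice.

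All samples have size $O(\sigma_1)=O(k^4n^{4\delta/5}\log^3n)$ w.h.p., which gives the memory bound. There are $O(q/\delta)$ iterations, each of $O(1/\delta^2)$ rounds, and a union bound over them completes the proof. ∎

**Removing the Knowledge of OPT:** We adapt the coreset method of [16]. For a subset of the points and a value $\mu\ge0$, scan the subset from heaviest to lightest. Keep each point that is not adjacent, for the radii $\mu/w(\cdot)$, to a point already kept. At $\mu=\mathrm{OPT}$ at most $k$ points are kept. The outcome changes only at the values $d(u,v)/(1/w(u)+1/w(v))$. So a machine can find the smallest $\mu$ for which at most $k$ points are kept, and this value is at most OPT.

Apply this procedure on every machine, and then repeatedly to the unions of the kept sets, along a tree of fan-in $n^\delta$ with $h=O(1/\delta)$ levels. Let $\Lambda\le\mathrm{OPT}$ be the largest value of $\mu$ used. Every point $v$ is joined to a point kept at the root by at most $h$ steps. The weights do not decrease along these steps, so each step has length at most $2\Lambda/w(v)$. The points kept at the root therefore have cost at most $2h\Lambda$, and
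$$\Lambda\le\mathrm{OPT}\le2h\Lambda .$$
A tree with two levels gives the 4-approximation mentioned in the introduction.

If $\Lambda=0$, return the points kept at the root. Otherwise, use the guesses $\Lambda\beta^i$ for $0\le i\le\lceil\log_\beta2h\rceil$, and execute $\lceil10/\delta\rceil$ independent runs for each guess. This is a constant number of runs, and they proceed in parallel. One guess lies in $[\mathrm{OPT},\beta\,\mathrm{OPT})$, and by Lemma 10 one of its runs finishes w.h.p.

Return the solution of a finished run with the smallest guess. By Lemma 9 its cost is at most $(1+\sqrt3)\beta^2\,\mathrm{OPT}$. Since $\beta^2=3^{1/q}$, a suitable $q=O(1/\epsilon)$ proves Theorem 3.

## 5. THE THRESHOLD FOR DISTANCE QUERIES

This section proves Theorem 4. The factor $1+\sqrt3$ balances $1+\gamma$ against $1+3/\gamma$, where the 3 arises because an anchor is covered within twice its radius. With unlimited computation, anchors can be covered within their radius, and the second term becomes $1+2/\gamma$. We therefore take $\gamma=\sqrt2$, with the original radii $\rho(v)=\mathrm{OPT}/w(v)$.

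**Algorithm:** Let $\eta=1/(10k^2)$. In the first round, sample a set $S$ at rate $n^{-1/2}$ and query all pairs in $S\times U$. Then set $C=\emptyset$ and perform the following steps, which need no further queries.

1. Let $Z$ be the set of points not served by $C$. Set $A=\emptyset$ and $R=S\cap Z$.
2. While $R\neq\emptyset$ and some $t\in Z$ anchors at least $\eta|R|$ points of $R$, add $t$ to $A$ and delete those points from $R$.
3. If $R=\emptyset$, stop. Otherwise add a uniformly random point of $R$ to $C$ and return to Step 1.

In the second round, query $A\times U$. This determines the set $Y$ of points of $Z$ that are not anchored by $A$. In the third round, query $Y\times U$.

By exhaustive search, find a set $C'\subseteq U$ of at most $k-|C|$ points with $d(v,C')\le\rho(v)$ for all $v\in A\cup Y$. Return $C\cup C'$. The algorithm aborts if $|C|$ exceeds $k$, if no such $C'$ exists, or if it would exceed the query bound.

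**Analysis:** When Step 3 chooses a center, each tip of $Z$ anchors less than an $\eta$ fraction of $R$. So the center is anchored by a tip with probability at most $k\eta$. With probability at least $1-k^2\eta=9/10$, this happens for none of the first $k$ centers.

In that event, by Lemma 8, each center removes the rest of its optimal cluster from $Z$. Thus $|C|\le k$, and the final set $Z$ meets at most $k-|C|$ optimal clusters. Since $A\cup Y\subseteq Z$, the optimal centers of those clusters are a valid choice of $C'$.

A point outside $Z$ is within $(1+\sqrt2)\rho(v)$ of $C$, and a point of $Y$ is within $\rho(v)$ of $C'$. Every other point $v$ has an anchor $t\in A$, so
$$d(v,C')\le\rho(v)+2\rho(t)<(1+\sqrt2)\rho(v).$$

It remains to count the queries. We have $|S|=O(\sqrt n\log n)$ w.h.p. Each anchor shrinks $R$ by a factor of at least $1-\eta$, so $|A|\le\eta^{-1}\ln n+1$. The set $Y$ misses $S$ and is determined by the pair $(C,A)$. Lemma 5, with $b=O(k^2\log n)$, gives $|Y|=O(k^2\sqrt n\log^2n)$ w.h.p. The total is $O(k^2n^{3/2}\log^2n)$ queries, which proves Theorem 4.
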